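# A Globally Convergent Proximal Gradient Method for Sparse Tensor-variate Gaussian Graphical Models with Bounded Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the $K$ sparse precision factors of a tensor normal distribution from $n$ tensors with $m=m_1\cdots m_K$ entries each, when the factors have eigenvalues in a known interval $[1/\nu,\nu]$. The existing guarantee for alternating gradient descent needs a warm start, fresh samples at every iteration, and $m\gtrsim\max_km_k^3$. We remove all three requirements for a modified, proximal iteration. Once $nm$ exceeds a threshold depending only on $\nu$, $K$ and the confidence level, the iterates converge linearly to a unique limit from every start within the eigenvalue bounds. This holds for every shape and for $n=1$. If the graph degrees are below $nm/m_k$ by a factor $(2\nu)^{O(K)}\operatorname{polylog}(nm)$, each factor attains the rate available when all other factors are known, with a leading constant free of $K$. The update has a closed form except in very long modes, where it is a convex program.

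## 1 INTRODUCTION

Imaging and genomic studies often record a few large arrays, and the dependence along each axis is of separate interest. The sparse tensor-variate Gaussian graphical model (STGGM) describes independent observations $\mathcal T_1,\dots,\mathcal T_n\in\mathbb R^{m_1\times\cdots\times m_K}$, $K\ge2$, by

$$\operatorname{vec}(\mathcal T_i)\sim N(0,\ \sigma^2\,\Sigma_K^*\otimes\cdots\otimes\Sigma_1^*),\qquad \operatorname{tr}\Sigma_k^*=m_k. \tag{1.1}$$

The scale $\sigma>0$ is unknown, and the trace convention makes the factors identifiable. The targets are $\Omega_k^*=(\Sigma_k^*)^{-1}$. We write $s_k^*$ for the number of nonzero entries of $\Omega_k^*$, and $d_k$ for the largest number in one row. Put $m=\prod_km_k$ and $m_{\max}=\max_km_k$.

The negative log-likelihood is not convex. Xu, Zhang and Gu (2017) proposed minimizing it by alternating gradient steps with truncation. Their Theorem 4.2 states linear convergence over $T$ iterations, up to a Frobenius error of order $\sqrt{Tm_ks_k^*\log m_k/(nm)}$. That theorem has three restrictions.

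1. The start must lie within Frobenius distance $1/(2\nu)$ of the truth.
2. Every iteration uses new samples. This requires $n\ge T$ and costs the factor $\sqrt T$.
3. The initial radius is at most $\sqrt m/(3Km_k\nu^{K+2})-2\max_j\|\Omega_j^*\|_F$. Since $\|\Omega_j^*\|_F\ge\sqrt{m_j}/\nu$, positivity for all $k$ forces $m>36K^2\nu^{2K+2}m_{\max}^3$. This excludes all matrices and all three-way tensors.

We give a proximal gradient iteration that has none of these restrictions. Under eigenvalue bounds and a lower bound on the total number of entries $nm$, it is a global contraction. Under a degree condition as well, its limit has error of order $\nu^3\sqrt{m_ks_k^*\log(Km_k)/(nm)}$ in each mode. For example, the results cover a single $m_1\times m_2$ matrix with bounded degrees and $m_2$ only polylogarithmic in $m_1$.

Two ideas drive the proof. First, we bound the interaction between modes, at all sample sizes, in a norm built from the $\ell_1$ norms of rows. A small penalty that is strongly convex in this norm then makes the iteration contract. Second, we compare the iteration with a copy in which one factor is held at its true value. The copy has an exact rotational symmetry, which takes the place of sample splitting.

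Section 2 discusses earlier work, Section 3 defines the method, Section 4 states the guarantees, and Section 5 concludes. The proofs are in Appendices A and B.

**Notation** Let $M=nm$ and $N_k=M/m_k$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $U_a$ for row $a$ of $U$. Also, $\|U\|_{\max}=\max_{a,b}|U_{ab}|$ and $\|U\|_{1,\mathrm{off}}=\sum_{a\ne b}|U_{ab}|$. For symmetric $m_k\times m_k$ matrices, $(U,V)=\operatorname{tr}(UV)/m_k$ and $|U|=\|U\|_F/\sqrt{m_k}$. The set of such matrices with spectrum in $[1/\nu,\nu]$ is $\mathcal B_k$, and $\mathcal B=\prod_k\mathcal B_k$.

## 2 RELATED WORK

Leng and Tang (2012), Yin and Li (2012) and He et al. (2014) studied the existence of an accurate local minimizer of a penalized likelihood. Sun and Khare (2025) identified gaps in those arguments and proved a joint rate for a local minimizer, for $K=2$ and $n\to\infty$. Tsiligkaridis et al. (2013) analyzed alternating minimization for $K=2$. Sun et al. (2015) and Lyu et al. (2020) obtained the optimal rate in each mode for general $K$, starting within a bounded Frobenius distance of the truth. The closest work to ours is Xu et al. (2017), whose alternating gradient scheme we modify.

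Zhou (2014) and Min et al. (2022) avoid alternation by estimating the modes separately. When the other modes are not whitened, the entries of the mode-$k$ Gram matrix have their variance inflated by $\prod_{j\ne k}\|\Sigma_j^*\|_F^2/m_j$. This factor can be exponential in $K$, and it is absent from our bound (4.3).

Without sparsity, Franks et al. (2026) proved linear convergence of the flip-flop algorithm for $nm\gtrsim K^2m_{\max}^3$. For matrices they need $nm\gtrsim m_{\max}^2$ up to logarithms. He and Cheng (2026) proved guarantees for the maximum likelihood estimator at $nm\gtrsim K^2m_{\max}^2$. These results need no eigenvalue bounds, whereas ours do. They do not cover $nm\ll m_{\max}^2$.

Several of our tools are borrowed. Franks et al. (2026) control the interaction between modes through expansion of random maps, and Lemma A.2 is a row-restricted analogue. Its proof uses decoupling and chaining as in Krahmer et al. (2014). The covering bound uses Maurey's empirical method, with row-$\ell_1$ sampling weights similar to those of Achlioptas et al. (2013). The squared $\ell_q$ norm with $q$ near one is the classical regularizer of mirror descent (Nemirovski and Yudin, 1983). He and Cheng (2026) combine a Lipschitz solution map with orthogonal symmetry and Gaussian concentration. Sparsity penalties destroy that symmetry, and we restore it one mode at a time, in the spirit of leave-one-out analysis (Ma et al., 2020).

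## 3 THE PROPOSED ESTIMATOR AND ALGORITHM

### 3.1 Tensor Algebra

Stack the sample as $x\in\mathbb R^n\otimes\mathbb R^{m_1}\otimes\cdots\otimes\mathbb R^{m_K}$, and let $U^{[k]}$ denote the action of $U$ on mode $k$. For symmetric $U_1,\dots,U_K$, put

$$Q_x(U_1,\dots,U_K)=M^{-1}\langle x,\,U_1^{[1]}\cdots U_K^{[K]}x\rangle .$$

Fix $k$, and let $X\in\mathbb R^{m_k\times N_k}$ be the mode-$k$ unfolding of $x$. For $W\in\mathcal B$, let $V_W=I_n\otimes\bigotimes_{j\ne k}W_j$, ordered to match the columns of $X$. Define

$$G_k(W)=XV_WX^\top/N_k,\qquad g_k(W)=(G_k(W),I),\qquad S_k(W)=G_k(W)/g_k(W).$$

Thus $(G_k(W),U)$ equals $Q_x$ with $U$ in slot $k$ and $W_j$ in the other slots. For $x\ne0$, the matrix $S_k(W)$ is positive semidefinite with trace $m_k$. It is unchanged when $x$ is rescaled, so the proofs take $\sigma=1$.

### 3.2 Estimator

The likelihood loss is $Q_x(\Omega)-\sum_km_k^{-1}\log\det\Omega_k$. Its gradient in $\Omega_k$ is $(G_k(\Omega)-\Omega_k^{-1})/m_k$. We replace $G_k$ by $S_k$ to remove the scale ambiguity.

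Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Set

$$\ell=\log\frac{2KM}{\delta},\qquad \epsilon=(2\nu)^{-4c_0K}\ell^{-6},\qquad \eta=\nu^{-2},\qquad q=1+\frac1\ell .$$

Call mode $k$ *short* if $m_k^2\le\epsilon M$, and *long* otherwise. Given $\lambda_k\ge0$, we define a map $\mathcal P_k$ from symmetric matrices into $\mathcal B_k$.

For a short mode, $\mathcal P_k(B)$ soft-thresholds the off-diagonal entries of $B$ at level $\eta\lambda_k$ and then clips the eigenvalues to $[1/\nu,\nu]$. In this case put $R_k=0$. For a long mode,

$$\mathcal P_k(B)=\arg\min_{\Omega\in\mathcal B_k}\Big\{\tfrac12\|\Omega-B\|_F^2+\eta\lambda_k\|\Omega\|_{1,\mathrm{off}}+R_k(\Omega)\Big\},\qquad R_k(\Omega)=\frac{4\ell}{\epsilon N_k}\sum_a\|(\Omega-I)_a\|_q^2. \tag{3.1}$$

One gradient step is

$$F_k(\Omega,S)=\mathcal P_k\big(\Omega-\eta(S-\Omega^{-1})\big).$$

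The estimator $\widehat\Omega\in\mathcal B$ is defined by

$$\widehat\Omega_k=F_k\big(\widehat\Omega_k,S_k(\widehat\Omega)\big),\qquad k=1,\dots,K. \tag{3.2}$$

### 3.3 Algorithm

**Algorithm 1** Normalized Alternating Proximal Gradient Descent

1. **Input:** the sample, $\nu$, $\delta$, $\lambda_1,\dots,\lambda_K$, $T$, and any $\Omega^{(0)}\in\mathcal B$, for example identity matrices.
2. **For** $t=0,\dots,T-1$ and $k=1,\dots,K$, set $\Omega_k^{(t+1)}=F_k\big(\Omega_k^{(t)},S_k(\Omega^{(t)})\big)$.
3. **Output:** $\Omega^{(T)}$.

Every iteration uses the whole sample, and the sparsity levels are not inputs. In a short mode, a step costs one gradient and one eigendecomposition, which is the same order as in Xu et al. (2017). In a long mode, it requires solving the strongly convex program (3.1) in a single $m_k\times m_k$ matrix.

Suppose $M\ge\epsilon^{-3}$. Then a long mode has $m_k>M^{1/3}$, so at most two modes are long. None is long if $nm\ge m_{\max}^3$, which covers cubic three-way tensors and the shapes allowed by Xu et al. (2017).

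## 4 MAIN THEORY

**Assumption 4.1.** The eigenvalues of every $\Sigma_k^*$ in (1.1) lie in $[1/\nu,\nu]$, and $nm\ge1/\epsilon$.

The eigenvalue condition is that of Xu et al. (2017); passing to our trace convention replaces their $\nu$ by at most $\nu^2$. The second condition holds once $nm$ exceeds a number depending only on $\nu$, $K$ and $\delta$.

The first theorem needs no sparsity.

**Theorem 4.2 (Global linear convergence).** Suppose Assumption 4.1 holds, and let $\rho=1-1/(2\nu^4)$. With probability at least $1-\delta$, the following is true for all $\lambda_1,\dots,\lambda_K\ge0$. Equation (3.2) has exactly one solution in $\mathcal B$. Moreover, for every $\Omega^{(0)}\in\mathcal B$, every $k$ and every $t\ge1$,

$$\|\Omega_k^{(t)}-\widehat\Omega_k\|_F\le6\nu\sqrt{m_k}\,\rho^{t-1}. \tag{4.1}$$

Call mode $k$ *admissible* if it is short, or if

$$d_k\le\Big(\frac{\epsilon}{8\nu^3\ell}\Big)^2\frac{nm}{m_k}. \tag{4.2}$$

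For fixed $\nu$ and $K$, this reads $nm/m_k\gtrsim d_k\ell^{14}$. Short modes may be dense.

**Theorem 4.3 (Estimation error).** Suppose Assumption 4.1 holds. There is an absolute constant $C_1\ge1$ with the following properties.

(a) Suppose all modes are admissible and $\lambda_k=C_1\nu\sqrt{\log(2Km_k/\delta)/N_k}$ for every $k$. With probability at least $1-\delta$, for every $\Omega^{(0)}\in\mathcal B$, every $k$ and every $t\ge1$,

$$\|\Omega_k^{(t)}-\Omega_k^*\|_F\le6C_1\nu^3\sqrt{\frac{m_ks_k^*\log(2Km_k/\delta)}{nm}}+6\nu\sqrt{m_k}\,\rho^{t-1}. \tag{4.3}$$

(b) Suppose only that mode $k$ is admissible. Fix $\lambda_k\ge(2\nu)^{c_0K}\sqrt{\ell/N_k}$ and any $\lambda_j\ge0$ for $j\ne k$. Then the same conclusion holds for mode $k$, with the first term replaced by $6\nu^2\lambda_k\sqrt{s_k^*}$.

**Remark 4.4.** The first term of (4.3) dominates once $t\ge1+\nu^4\log(nm)$. For fixed $\nu$, $K$ and $\delta$, it is the rate for a graphical model with $nm/m_k$ independent observations, which is the sample available when the other factors are known. This is the minimax benchmark used by Xu et al. (2017); see Cai et al. (2016). There is no factor $\sqrt T$, and the errors of the other modes do not appear. If a sparse output is wanted, keeping the $s\ge s_k^*$ entries of largest magnitude at most doubles the error.

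**Remark 4.5.** Take one $m_1\times m_2$ matrix with bounded degrees, fixed $\nu$ and $\delta$, and $C\log^{14}m_1\le m_2\le m_1$ for a large constant $C$. Both modes are admissible. The second factor is therefore estimated with error $O(\sqrt{m_2\log m_2/m_1})$, even though it is whitened by an $m_1\times m_1$ matrix fitted to the same $m_2$ columns.

**Remark 4.6.** The contraction has two computational consequences, verified in Appendix A.

- If each update is repeated $\lceil2\nu^4\rceil$ times before the matrices $S_k$ are recomputed, (4.1) and (4.3) hold with $\rho=1/2$. So $O(\log(nm))$ recomputations suffice.
- If (3.1) is solved by a feasible point with objective gap at most $m_k\xi^2/2$, where $0\le\xi\le1$, both bounds grow by at most $2\nu^4\xi\sqrt{m_k}$.

## 5 CONCLUSIONS

Under Assumption 4.1, a normalized proximal gradient method for the STGGM converges linearly from any feasible start while reusing its data. When all modes are admissible, it attains the known-factor rate in each of them.

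Some limitations remain. The parameter $1/\epsilon$ is exponential in $K$, and we have not optimized its constants or logarithms. Long modes require a convex program at each step. The guarantees concern Algorithm 1, and they do not settle whether the original hard-thresholding iteration converges globally. We report no experiments.

## A PROOF OF THE MAIN THEORY

Put $\zeta=(2\nu)^{-c_0K}\ell^{-1/2}$, so that $\ell^2\sqrt\epsilon=\zeta^2$. The letter $C$ denotes an absolute constant. The letter $A$ denotes a quantity $(2\nu)^{cK}$, where $c$ is absolute and independent of $c_0$. Both may change between occurrences, and $A$ absorbs powers of $K$. We choose $c_0$ last, so that $A\zeta\sqrt\ell\le1/2$ for each of the finitely many $A$ that occur.

On symmetric $m_k\times m_k$ matrices, define

$$\|U\|_{(k)}^2=\begin{cases}|U|^2,&k\text{ short},\\ |U|^2+(\epsilon M)^{-1}\sum_a\|U_a\|_1^2,&k\text{ long}.\end{cases}$$

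Let $\|\cdot\|_{(k)}^*$ be the dual norm with respect to $(\cdot,\cdot)$. Then $\|U\|_{(k)}^*\le|U|\le\|U\|_{(k)}$. Set

$$\mathcal U_k=\{U:\|U\|_{(k)}\le1\}\cup\{I\},\qquad \mathcal W_k=\{W\in\mathcal B_k:\|W-I\|_{(k)}\le3\nu\}.$$

The product $\mathcal W=\prod_k\mathcal W_k$ is compact. Its diameter is at most $6\nu$ in the metric $\operatorname{dist}(W,W')=\max_k\|W_k-W_k'\|_{(k)}$.

We use four lemmas, proved in Appendix B. The first is deterministic.

**Lemma A.1.** Let $\Omega,\Omega'\in\mathcal B_k$, and let $S,S'$ be symmetric.

(i) We have
$$\|F_k(\Omega,S)-F_k(\Omega',S')\|_{(k)}\le(1-\nu^{-4})\|\Omega-\Omega'\|_{(k)}+\eta\|S-S'\|_{(k)}^*.$$
In particular, if $\Omega=F_k(\Omega,S)$ and $\Omega'=F_k(\Omega',S')$, then

$$\|\Omega-\Omega'\|_{(k)}\le\nu^2\|S-S'\|_{(k)}^*. \tag{A.1}$$

(ii) If $S\succeq0$ and $\operatorname{tr}S=m_k$, then $F_k(\Omega,S)\in\mathcal W_k$.

(iii) If $k$ is admissible, then $1\le d_k\le\epsilon N_k$ and $\Omega_k^*\in\mathcal W_k$. If also $\lambda_k\ge N_k^{-1/2}$ and $\|S-\Sigma_k^*\|_{\max}\le\lambda_k$, there is a symmetric $S^\circ$ with
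$$F_k(\Omega_k^*,S^\circ)=\Omega_k^*,\qquad \|S-S^\circ\|_F\le3\lambda_k\sqrt{s_k^*}.$$

The next two lemmas show that the modes interact weakly.

**Lemma A.2.** There is a set $\mathcal E$ with $\mathbb P(x\notin\mathcal E)\le e^{-8\ell}$ on which the following hold. For all $k$ and $U\in\mathcal U_k$,

$$\|U^{[k]}x\|\le A\sqrt M. \tag{A.2}$$

For all $j\ne k$, $U_j\in\mathcal U_j$, $U_k\in\mathcal U_k$, and $U_i\in\mathcal W_i$ for $i\ne j,k$,

$$\Big|Q_x(U_1,\dots,U_K)-\prod_{i=1}^K(\Sigma_i^*,U_i)\Big|\le A\zeta. \tag{A.3}$$

Let $\Phi_k=G_k-g_k\Sigma_k^*$, so that $S_k-\Sigma_k^*=\Phi_k/g_k$. When needed, we show the data as a second argument.

**Lemma A.3.** Let $x,x'\in\mathcal E$ and $W,W'\in\mathcal W$. Then
$$g_k(W;x)\ge1/A,\qquad |g_k(W;x)-g_k(W';x)|\le A\operatorname{dist}(W,W'),\qquad \|S_k(W;x)-\Sigma_k^*\|_{(k)}^*\le A\zeta.$$
Moreover,

$$\|S_k(W;x)-S_k(W';x')\|_{(k)}^*\le A\zeta\operatorname{dist}(W,W')+A\|x-x'\|/\sqrt M, \tag{A.4}$$

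and (A.4) also holds with $\Phi_k$ in place of $S_k$.

**Proof of Theorem 4.2.** By Lemma A.1(ii), one iteration maps $\mathcal B$ into $\mathcal W$. On $\mathcal E$, Lemma A.1(i) and (A.4) show that the iteration is Lipschitz on $\mathcal W$ with constant $1-\nu^{-4}+A\zeta\le\rho$. Banach's theorem gives a unique fixed point and $\operatorname{dist}(\Omega^{(t)},\widehat\Omega)\le6\nu\rho^{t-1}$. Since $\|U\|_F\le\sqrt{m_k}\|U\|_{(k)}$, this proves (4.1). The set $\mathcal E$ depends on neither the start nor the $\lambda_k$. ∎

Now fix an admissible mode $k$. The *frozen iteration* holds factor $k$ at $\Omega_k^*$, starts the other factors at $I$, and updates them as in Algorithm 1. Let $\widetilde W(x)$ be its limit if the limit exists, and its starting point otherwise. This is a measurable function with values in $\mathcal W$.

On $\mathcal E$, the frozen iteration is also a $\rho$-contraction, so $\widetilde W(x)$ is its fixed point. Applying (A.1) and (A.4) to two such fixed points, and absorbing the term $A\zeta\operatorname{dist}$, gives

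$$\operatorname{dist}(\widetilde W(x),\widetilde W(x'))\le A\|x-x'\|/\sqrt M\qquad(x,x'\in\mathcal E). \tag{A.5}$$

**Lemma A.4.** Under the conditions of either part of Theorem 4.3,
$$\mathbb P\big(x\in\mathcal E,\ \|S_k(\widetilde W)-\Sigma_k^*\|_{\max}>\lambda_k\big)\le4m_k^2e^{-8\ell}+\delta/(2K).$$

**Proof of Theorem 4.3.** Work on $\mathcal E$, outside the events in Lemma A.4 for the relevant modes. The total failure probability is at most $(1+4KM^2)e^{-8\ell}+\delta/2\le\delta$.

Let $D=\operatorname{dist}(\widehat\Omega,\widetilde W)$. For $j\ne k$, (A.1) and (A.4) give $\|\widehat\Omega_j-\widetilde W_j\|_{(j)}\le A\zeta D\le D/2$. Hence $D=\|\widehat\Omega_k-\Omega_k^*\|_{(k)}$.

Apply Lemma A.1(iii) with $S=S_k(\widetilde W)$. By (A.1) and (A.4),

$$D\le\nu^2\|S_k(\widehat\Omega)-S_k(\widetilde W)\|_{(k)}^*+\nu^2|S_k(\widetilde W)-S^\circ|\le\frac D2+3\nu^2\lambda_k\sqrt{s_k^*/m_k}.$$

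Thus $\|\widehat\Omega_k-\Omega_k^*\|_F\le6\nu^2\lambda_k\sqrt{s_k^*}$. Adding (4.1) proves both parts. ∎

**Proof of Remark 4.6.** Iterating Lemma A.1(i) shows that the repeated update has Lipschitz constant at most $e^{-2}+\nu^2A\zeta\le1/2$. It also fixes $\widehat\Omega$.

For an inexact step, the strong convexity established in B.1 places the output within $\xi$ of the exact one in $\|\cdot\|_{(k)}$. The output still satisfies $R_k\le4\nu^2m_k$ in the proof of Lemma A.1(ii), so it lies in $\mathcal W_k$. The accumulated error in $\operatorname{dist}$ is at most $\xi/(1-\rho)=2\nu^4\xi$. ∎

## B PROOFS OF THE TECHNICAL LEMMAS

We use the following standard results. For (F3)–(F5), see Vershynin (2018).

- **(F1)** For $1<q\le2$, the function $\frac12\|v\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994).
- **(F2)** Let $\bar Y$ be the mean of $J$ independent copies of a symmetric $p\times p$ matrix $Y$ with $\|Y\|\le b$ and $\|\mathbb EY^2\|\le v$. Then $\mathbb E\|\bar Y-\mathbb EY\|\le C\sqrt{v\log(2p)/J}+Cb\log(2p)/J$ (Tropp, 2015).
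- **(F3)** Let $Z$ be the supremum of the absolute value of a centered Gaussian process with standard deviations at most $v$. Then $\|Z\|_{L^p}\le\mathbb EZ+Cv\sqrt p$. Also $\mathbb EZ\le Cv+C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N$ is the covering number in the canonical metric.
- **(F4)** For a standard Gaussian $p\times N$ matrix $Z$, a standard Gaussian vector $g$, and a bounded $\mathcal S\subset\mathbb R^p$, we have $\mathbb E\sup_{u\in\mathcal S}\|Z^\top u\|\le C\sqrt N\sup_{\mathcal S}\|u\|+C\,\mathbb E\sup_{\mathcal S}\langle g,u\rangle$.
- **(F5)** If a set has standard Gaussian measure at least $1/4$, its open $(1+t)$-neighborhood has measure at least $1-e^{-t^2/2}$.

### B.1 Proof of Lemma A.1

(i) The derivative of $\Omega\mapsto\Omega+\eta\Omega^{-1}$ is the self-adjoint map $U\mapsto U-\eta\Omega^{-1}U\Omega^{-1}$. On the convex set $\mathcal B_k$, its eigenvalues lie in $[0,1-\nu^{-4}]$. Let $B,B'$ be the two arguments of $\mathcal P_k$. It follows that

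$$B-B'=E-\eta(S-S'),\qquad |E|\le(1-\nu^{-4})|\Omega-\Omega'|.$$

For a short mode, thresholding and clipping are both nonexpansive in Frobenius norm, which proves the claim.

For a long mode, note that $\|v\|_1\le m_k^{1/(\ell+1)}\|v\|_q\le e\|v\|_q$. By (F1) and $e^2<8$, the objective in (3.1) is $m_k$-strongly convex with respect to $\|\cdot\|_{(k)}$. Let $U=\mathcal P_k(B)-\mathcal P_k(B')$. Adding the two optimality conditions gives

$$\|U\|_{(k)}^2\le(U,B-B')\le\|U\|_{(k)}\big(|E|+\eta\|S-S'\|_{(k)}^*\big).$$

(ii) Write $\Omega^+=\mathcal P_k(B)$. We have $|\Omega^+-I|\le\|\Omega^+-I\|\le\nu$, which settles short modes. For a long mode, $B$ has nuclear norm at most $3\nu m_k$. Comparing the objective at $\Omega^+$ and at $I$ gives

$$R_k(\Omega^+)\le m_k/2+\operatorname{tr}[(\Omega^+-I)B]\le\tfrac72\nu^2m_k.$$

Any point of $\mathcal B_k$ with $R_k\le4\nu^2m_k$ satisfies $\sum_a\|(\Omega^+-I)_a\|_1^2\le e^2\nu^2\epsilon M$. Hence $\|\Omega^+-I\|_{(k)}^2\le9\nu^2$.

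(iii) For a short mode, $d_k\le m_k\le\epsilon N_k$. For a long mode, $d_k\le\epsilon N_k$ follows from (4.2). Each row of $\Omega_k^*-I$ has $\ell_1$ norm at most $\nu\sqrt{d_k}$, so $\|\Omega_k^*-I\|_{(k)}^2\le2\nu^2$.

The gradient of $\frac12\|v\|_q^2$ has the same support as $v$, and its entries are at most $\|v\|_q\le\|v\|_1$ in magnitude. The gradient of $R_k$ on symmetric matrices is the symmetrization of its row-wise gradient. For a long mode, (4.2) therefore gives

$$\eta^{-1}\|\nabla R_k(\Omega_k^*)\|_F\le\frac{8\nu^3\ell}{\epsilon N_k}\sqrt{d_ks_k^*}\le\sqrt{s_k^*/N_k}.$$

For a short mode, this gradient is zero.

Define $\Xi$ to be zero on the diagonal, $\operatorname{sign}(\Omega_k^*)$ on the off-diagonal support, and $-(S-\Sigma_k^*)/\lambda_k$ elsewhere. Then $\Xi$ is a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\Omega_k^*$. Put

$$S^\circ=\Sigma_k^*-\lambda_k\Xi-\eta^{-1}\nabla R_k(\Omega_k^*).$$

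Both versions of $\mathcal P_k$ map $\Omega_k^*+\eta\lambda_k\Xi+\nabla R_k(\Omega_k^*)$ to $\Omega_k^*$. Thus $F_k(\Omega_k^*,S^\circ)=\Omega_k^*$. Finally, $S-\Sigma_k^*+\lambda_k\Xi$ vanishes off the support of $\Omega_k^*$ and has entries at most $2\lambda_k$ in magnitude. This gives the bound on $\|S-S^\circ\|_F$. ∎

### B.2 A Covering Bound

For a set $\mathcal V$ of matrices, let $\mathcal J(\mathcal V)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,\|\cdot\|,t)}\,dt$. Allowing centers outside the set changes this by at most a factor of two.

**Lemma B.1.** Let $\mathcal V$ be the set of symmetric $p\times p$ matrices with $\sum_a\|U_a\|_1^2\le1$. Then $\mathcal J(\mathcal V)\le C\log^2(2p)$.

*Proof.* Fix $U\in\mathcal V$ and $t\in(0,1)$. Put $r_a=\|U_a\|_1$, so that $\|U\|\le\max_ar_a\le1$. Call a pair $a\le b$ heavy if $\max(r_a,r_b)>t$, and let $U'$ keep the entries of heavy pairs. The absolute row sums of $U-U'$ are at most $t$, so $\|U-U'\|\le t$.

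For a heavy pair, set
$$w_{ab}=t\lceil\max(r_a,r_b)/t\rceil,\qquad \pi_{ab}=|U_{ab}|w_{ab}/2.$$
Since $w_{ab}\le2\max(r_a,r_b)$, we have $\sum\pi_{ab}\le\sum_ar_a^2\le1$.

Let $E^{ab}$ have ones at $(a,b)$ and $(b,a)$ and zeros elsewhere. Let $Y=2\operatorname{sign}(U_{ab})E^{ab}/w_{ab}$ with probability $\pi_{ab}$, and $Y=0$ with the remaining probability. Then $\mathbb EY=U'$ and $\|Y\|\le2/t$. The matrix $\mathbb EY^2$ is diagonal. Its $a$-th entry is the sum of $2|U_{ab}|/w_{ab}$ over heavy pairs containing $a$, which is at most $2$ because $w_{ab}\ge r_a$.

By (F2), some mean of $J=\lceil Ct^{-2}\log(2p)\rceil$ values of $Y$ is within $t$ of $U'$. As $U$ ranges over $\mathcal V$, the matrix $Y$ takes at most $5p^2/t$ values. Hence

$$\log\mathcal N(\mathcal V,\|\cdot\|,2t)\le Ct^{-2}\log(2p)\log(5p^2/t).$$

Use this bound for $t\ge1/(2p)$, and the volume bound $p^2\log(3/t)$ for smaller $t$. Integrating gives the claim. ∎

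### B.3 Proof of Lemma A.2

Write $[\![Z]\!]$ for the $L^{8\ell}$ norm of a random variable $Z$.

If $\|U\|_{(k)}\le1$, then $\|U\|_F^2\le m_k$ and $\sum_a\|U_a\|_1^2\le\epsilon M$. For a short mode, the second bound follows from Cauchy–Schwarz. Thus $\|U\|\le\min(\sqrt{m_k},\sqrt{\epsilon M})$ on all of $\mathcal U_k$. Lemma B.1 and the volume bound give

$$\mathcal J(\mathcal U_k)\le C\zeta^2\sqrt M,\qquad \mathcal J(\mathcal W_k)\le C\nu\min(\zeta^2\sqrt M,\,m_k). \tag{B.1}$$

*Step 1: one mode.* Let $\Lambda$ be the supremum of $\|X^\top v\|$ over $\|v\|\le1$ and $\|v\|_1^2\le\epsilon N_k$. We have $\mathbb E\|(\Sigma_k^*)^{1/2}g\|_\infty\le C\sqrt{\nu\ell}$. So (F3) and (F4) give

$$[\![\Lambda]\!]\le A\big(\sqrt{N_k}+\sqrt{\epsilon N_k\ell}\big)\le A\sqrt{N_k}.$$

By homogeneity, $\|X^\top v\|^2\le\Lambda^2\big(\|v\|^2+\|v\|_1^2/(\epsilon N_k)\big)$ for every $v$. Summing over the rows of $U$ gives $\|U^{[k]}x\|^2\le2m_k\Lambda^2$ whenever $\|U\|_{(k)}\le1$. Also $[\![\|x\|]\!]\le A\sqrt M$, since $\ell\le M$. Therefore

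$$H:=\max_k\sup_{U\in\mathcal U_k}\|U^{[k]}x\|\quad\text{satisfies}\quad[\![H]\!]\le A\sqrt M.$$

*Step 2: two modes.* Fix $j\ne k$, labeled so that $m_j\ge m_k$. Let $H_{jk}$ be the supremum of $\|U^{[j]}V^{[k]}x\|$ over $U\in\mathcal U_j$ and $V\in\mathcal U_k$. The spectral bound on $V$ gives

$$H_{jk}\le\min(\sqrt{m_k},\sqrt{\epsilon M})\,H. \tag{B.2}$$

For a second bound, regard $x$ as an $m_j\times m_k\times M/(m_jm_k)$ array. Let $\Gamma$ be the supremum of $\langle x,u\otimes v\otimes w\rangle$ over unit vectors. Diagonalizing $U$ and $V$ shows that $\|U^{[j]}V^{[k]}x\|\le\|U\|_F\|V\|_F\Gamma$. Taking $1/4$-nets of the three spheres and using (F3) gives $[\![\Gamma]\!]\le A(\sqrt{m_j}+\sqrt{M/(m_jm_k)}+\sqrt\ell)$. Hence

$$[\![H_{jk}]\!]\le A\big(m_j\sqrt{m_k}+\sqrt{M\ell}\big). \tag{B.3}$$

*Step 3: decoupling and chaining.* Let $D_{jk}$ be the supremum of the left side of (A.3). The product subtracted there is $\mathbb EQ_x$. Write $B=U_1^{[1]}\cdots U_K^{[K]}$, and let $x'$ be an independent copy of $x$. Since $B$ is symmetric,
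$$\langle x,Bx\rangle-\langle x',Bx'\rangle=\langle x-x',B(x+x')\rangle.$$
The vectors $(x\pm x')/\sqrt2$ are independent copies of $x$. Jensen's inequality thus gives
$$M[\![D_{jk}]\!]\le2\,[\![\sup_B|\langle x',Bx\rangle|]\!].$$

Conditionally on $x$, the process $\langle x',Bx\rangle$ is Gaussian. Its standard deviations are at most $AH_{jk}\le A\sqrt{\epsilon M}H$. Changing one factor at a time bounds its canonical metric by

$$AH\big(\|U_j-U_j'\|+\|U_k-U_k'\|\big)+AH_{jk}\sum_{i\ne j,k}\|U_i-U_i'\|.$$

Apply (F3) with product nets and (B.1), and then take the $L^{8\ell}$ norm in $x$. This yields

$$M[\![D_{jk}]\!]\le A\zeta^2M+A\sum_{i\ne j,k}[\![H_{jk}]\!]\min(\zeta^2\sqrt M,\,m_i).$$

If $m_k\le\zeta^{-2}$, (B.2) bounds each summand by $A\zeta M$. Otherwise, (B.3) and $m_im_jm_k\le M$ bound it by

$$A\big(m_im_j\sqrt{m_k}+\zeta^2\sqrt\ell\,M\big)\le A\big(M/\sqrt{m_k}+\zeta M\big)\le A\zeta M.$$

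So $[\![D_{jk}]\!]\le A\zeta$ in both cases. The variable $H/\sqrt M+\sum_{\{j,k\}}D_{jk}/\zeta$ therefore has $L^{8\ell}$ norm at most $A$. Let $\mathcal E$ be the set where it is at most $eA$, and apply Markov's inequality. ∎

### B.4 Proof of Lemma A.3

Taking identity matrices in (A.3) gives $\|x\|^2\ge M/2$. Hence $g_k\ge\nu^{-K}/2$. Changing one factor at a time and using (A.2) gives the Lipschitz bound for $g_k$.

Let $\|U\|_{(k)}\le1$, and put $\mathring U=U-(\Sigma_k^*,U)I$. Then $|(\Sigma_k^*,U)|\le\nu$, and $(\Sigma_k^*,\mathring U)=0$ by the trace convention. The number $(\Phi_k(W),U)$ equals $Q_x$ with $\mathring U$ in slot $k$ and $W_j$ in the other slots.

Suppose slot $j\ne k$ holds an arbitrary symmetric $V$ instead of $W_j$. By (A.3) and multilinearity, the value is then at most $A\zeta\|V\|_{(j)}$ in magnitude. It is at most $A\zeta$ when $V=I$. Writing $W_j=I+(W_j-I)$ for the first bound below, and telescoping for the second, we obtain

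$$\|\Phi_k(W)\|_{(k)}^*\le A\zeta,\qquad\|\Phi_k(W)-\Phi_k(W')\|_{(k)}^*\le A\zeta\operatorname{dist}(W,W').$$

For a change of data, use $\langle x,Bx\rangle-\langle x',Bx'\rangle=\langle x-x',B(x+x')\rangle$ and (A.2). They show that $g_k$ changes by at most $A\|x-x'\|/\sqrt M$, and so does $\Phi_k$ in the dual norm. The claims for $S_k$ follow from

$$\frac{\Phi}{g}-\frac{\Phi'}{g'}=\frac{\Phi-\Phi'}{g}+\Phi'\,\frac{g'-g}{gg'}.\qquad∎$$

### B.5 Proof of Lemma A.4

We first record a local form of Gaussian concentration.

**Lemma B.2.** Suppose $\mathbb P(x\notin\mathcal G)\le e^{-4\ell}$ and $\mathbb Ef(x)^2\le e^{2\ell}L^2$. Suppose also that $|f(x)-f(x')|\le L\|x-x'\|$ whenever $x,x'\in\mathcal G$ and $\|x-x'\|\le r:=5\nu^{K/2}\sqrt\ell$. Then $|f-\mathbb Ef|\le AL\sqrt\ell$ on $\mathcal G$, outside a set of probability $2e^{-8\ell}$.

*Proof.* Let $\mu$ be a median of $f$. The sets $\mathcal G\cap\{f\le\mu\}$ and $\mathcal G\cap\{f\ge\mu\}$ each have probability at least $1/4$. By (F5), applied to the whitened data with $t=4\sqrt\ell$, the point $x$ is within $r$ of both sets, except with probability $2e^{-8\ell}$. For such $x\in\mathcal G$, we have $|f(x)-\mu|\le Lr$.

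All other $x$ have total probability at most $2e^{-4\ell}$, and $\mu^2\le2\mathbb Ef^2$. By Cauchy–Schwarz, $|\mathbb Ef-\mu|\le Lr+Ce^{-\ell}L$. ∎

Write $N=N_k$ and $\Sigma=\Sigma_k^*$. Admissibility gives $N\ge1/\epsilon$. Consequently

$$\sqrt\ell\le\zeta\sqrt N,\qquad e^\ell\zeta/\sqrt N\ge1,\qquad \|B\|_{\max}\le\sqrt{2m_k}\,\|B\|_{(k)}^* \tag{B.4}$$

for every symmetric $B$. The last bound follows by testing $B$ against $m_k(e_ae_b^\top+e_be_a^\top)/2$.

For a symmetric $N\times N$ matrix $V$, put

$$\Psi(V;x)=XVX^\top/N-\Sigma\operatorname{tr}(XVX^\top)/M.$$

This is linear in $V$, and $\Phi_k(W;x)=\Psi(V_W;x)$.

*Step 1: exact centering.* For an orthogonal $O$, let $P=\Sigma^{1/2}O\Sigma^{-1/2}$. The map $x\mapsto P^{[k]}x$ preserves the law of $x$. Since $P^\top\Omega_k^*P=\Omega_k^*$, it also preserves $S_j(W)$ whenever $j\ne k$ and $W_k=\Omega_k^*$. So every frozen iterate is invariant under these maps, and hence so is $\widetilde W(x)$.

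Let $V(x)$ be any bounded, symmetric, invariant matrix function. Then $\Sigma^{-1/2}\mathbb E[XV(x)X^\top]\Sigma^{-1/2}$ commutes with every orthogonal matrix. Therefore, for some scalar $c$,

$$\mathbb E[XV(x)X^\top]=c\Sigma,\qquad\text{and so}\qquad\mathbb E\,\Psi(V(x);x)=0. \tag{B.5}$$

*Step 2: the setting of Theorem 4.3(b).* Each entry of $\Phi_k(\widetilde W(x);x)$ has mean zero by (B.5), and second moment at most $A$. By (A.4), (A.5) and (B.4), it is $A/\sqrt N$-Lipschitz on $\mathcal E$. Lemma B.2 and $g_k\ge1/A$ give

$$\|S_k(\widetilde W)-\Sigma\|_{\max}\le A\sqrt{\ell/N}\le\lambda_k$$

on $\mathcal E$, outside probability $2m_k^2e^{-8\ell}$. The remaining steps treat the setting of part (a).

*Step 3: the frozen weights are accurate.* Let $x\in\mathcal E$ and $j\ne k$. Apply Lemma A.1(iii) with $S=\Sigma_j^*$, followed by (A.1) and Lemma A.3. Since $s_j^*/m_j\le d_j\le\epsilon N_j$,

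$$\|\widetilde W_j-\Omega_j^*\|_{(j)}\le\nu^2\big(A\zeta+3\lambda_j\sqrt{\epsilon N_j}\big)\le A\zeta. \tag{B.6}$$

Put $\Delta(x)=V_{\widetilde W(x)}-V_{\Omega^*}$. This matrix is invariant, and $\|\Delta(x)\|\le A$ for all $x$. Telescoping with (A.2) gives

$$\|X(V_W-V_{W'})\|_F\le A\sqrt M\operatorname{dist}(W,W')\qquad(x\in\mathcal E,\ W,W'\in\mathcal W). \tag{B.7}$$

Use (B.6) and (B.7) on $\mathcal E$, and Cauchy–Schwarz off $\mathcal E$. Since $e^{-\ell}\le\epsilon\le\zeta^2$,
$$\mathbb E\|X\Delta\|_F^2\le A\zeta^2M+AMe^{-4\ell}\le A\zeta^2M.$$

Let $f_a(x)=\|X_a\Delta(x)\|$. Applying (B.5) to $\Delta^2$ gives
$$\mathbb Ef_a^2=\Sigma_{aa}\,\mathbb E\|X\Delta\|_F^2/m_k\le A\zeta^2N.$$
By (A.5) and (B.7), $f_a$ is $A$-Lipschitz on $\mathcal E$. Lemma B.2 and (B.4) then give a set $\mathcal G\subset\mathcal E$, with $\mathbb P(\mathcal E\setminus\mathcal G)\le2m_ke^{-8\ell}$, on which

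$$\max_a\|X_a\Delta(x)\|\le A\zeta\sqrt N. \tag{B.8}$$

In particular, $\mathbb P(x\notin\mathcal G)\le e^{-4\ell}$.

*Step 4: replacing the frozen weights by the truth.* Fix $a,b$, and let $\psi(x)=\Psi(\Delta(x);x)_{ab}$. It has mean zero by (B.5), and $\mathbb E\psi^2\le A$. Take $x,x'\in\mathcal G$ with $\|x-x'\|\le r$, and write

$$\psi(x')-\psi(x)=\big[\Phi_k(\widetilde W(x');x')-\Phi_k(\widetilde W(x);x')\big]_{ab}+\big[\Psi(\Delta(x);x')-\Psi(\Delta(x);x)\big]_{ab}.$$

By (A.4), (A.5) and (B.4), the first term is at most $A\zeta\|x-x'\|/\sqrt N$ in magnitude.

For the second term, put $Y=X'-X$ and $\Delta=\Delta(x)$. Then
$$X'\Delta X'^\top-X\Delta X^\top=Y\Delta X^\top+X\Delta Y^\top+Y\Delta Y^\top.$$
By (B.8) and (B.4), every entry of this matrix has magnitude at most
$$A\zeta\sqrt N\|Y\|_F+A\|Y\|_F^2\le A\zeta\sqrt N\,\|x-x'\|.$$
Its trace is at most $m_k$ times this bound in magnitude. So the second term is also at most $A\zeta\|x-x'\|/\sqrt N$.

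Lemma B.2 applies with $L=A\zeta/\sqrt N$, and its moment condition follows from (B.4). On $\mathcal G$, outside probability $2m_k^2e^{-8\ell}$, we conclude that

$$\|\Phi_k(\widetilde W)-\Phi_k(\Omega^*)\|_{\max}\le A\zeta\sqrt{\ell/N}\le N^{-1/2}. \tag{B.9}$$

*Step 5: the noise with known factors.* The matrix $G_k(\Omega^*)$ is the sample covariance of $N$ independent $N(0,\Sigma)$ vectors. Put $\ell_k=\log(2Km_k/\delta)$, so that $\ell_k\le\ell\le N$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/(2K)$,

$$|G_k(\Omega^*)_{ab}-\Sigma_{ab}|\le C\sqrt{\Sigma_{aa}\Sigma_{bb}\,\ell_k/N}\qquad\text{for all }a,b.$$

Averaging the diagonal gives $|g_k(\Omega^*)-1|\le C\sqrt{\ell_k/N}\le C\zeta$. Hence $\|\Phi_k(\Omega^*)\|_{\max}\le C\nu\sqrt{\ell_k/N}$. By (B.6) and Lemma A.3, $g_k(\widetilde W)\ge1-A\zeta\ge1/2$. Together with (B.9), this gives

$$\|S_k(\widetilde W)-\Sigma\|_{\max}\le2\big(C\nu\sqrt{\ell_k/N}+N^{-1/2}\big)\le\lambda_k$$

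for a large absolute constant $C_1$, which does not depend on $c_0$. The exceptional probabilities in Steps 3–5 sum to at most $4m_k^2e^{-8\ell}+\delta/(2K)$. ∎

## References

Achlioptas, D., Karnin, Z. and Liberty, E. (2013). Near-optimal entrywise sampling for data matrices. In *NIPS*.

Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* **115**.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Annals of Statistics* **44**.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Annals of Statistics* **54**.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

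He, S., Yin, J., Li, H. and Wang, X. (2014). Graphical model selection and estimation for high dimensional tensor data. *Journal of Multivariate Analysis* **128**.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics* **67**.

Leng, C. and Tang, C. Y. (2012). Sparse matrix graphical models. *Journal of the American Statistical Association* **107**.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. and Cheng, G. (2020). Tensor graphical model: Non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **42**.

Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics* **20**.

Min, K., Mai, Q. and Zhang, X. (2022). Fast and separable estimation in high-dimensional tensor Gaussian graphical models. *Journal of Computational and Graphical Statistics* **31**.

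Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Sun, H. and Khare, K. (2025). High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

Sun, W., Wang, Z., Liu, H. and Cheng, G. (2015). Non-convex statistical optimization for sparse tensor graphical model. In *NIPS*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**.

Tsiligkaridis, T., Hero, A. O. and Zhou, S. (2013). On convergence of Kronecker graphical lasso algorithms. *IEEE Transactions on Signal Processing* **61**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, P., Zhang, T. and Gu, Q. (2017). Efficient algorithm for sparse tensor-variate Gaussian graphical models via gradient descent. In *AISTATS*, PMLR **54**, 923–932.

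Yin, J. and Li, H. (2012). Model selection and estimation in the matrix normal graphical model. *Journal of Multivariate Analysis* **107**.

Zhou, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *Annals of Statistics* **42**.
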